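# Energy-Efficient Routing over Exclusive Links Has No Subpolynomial Approximation under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow transmission saves energy in a data center network, but flows have deadlines. Wang et al. modeled this tradeoff with flows that occupy every link of their path exclusively while they transmit. For joint scheduling and routing they proved a hardness factor below 3/2. We study this circuit model on undirected networks with identical links, power $\sigma+\mu x^\alpha$ for a fixed $\alpha>1$, and no cap on rates. Let $N$ be the total number of links and flows. Assuming Gap-ETH, no polynomial-time algorithm approximates the minimum energy within $N^{o(1)}$. Assuming ETH, the hardness factor is $N^{\Omega(1/(\log\log\log N)^2)}$. Both bounds hold on planar networks of maximum degree three. They also hold for maximum edge-disjoint paths and for routing in the fewest rounds. For edge-disjoint paths, the best earlier factor we know is $N^{\Omega(1/(\log\log N)^2)}$, under a weaker hypothesis. We also give an algorithm with polynomial ratio, which becomes polylogarithmic if $\sigma=0$ and two flows may share a link. With prescribed routes, we show that the problem is NP-hard to approximate within a polynomial factor.

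## I. Introduction

The power drawn by a network link grows faster than its transmission rate. A data center operator would therefore like to send each flow as slowly as its deadline permits. Flows compete for links, so their routes, transmission times and rates have to be chosen together.

Wang et al. [1] formalized two versions of this task. In Deadline-Constrained Flow Scheduling (DCFS) the routes are given. In Deadline-Constrained Flow Scheduling and Routing (DCFSR) they must be chosen too. Their formulation treats a route as a virtual circuit, which a transmitting flow has to itself. They stated that DCFS is polynomially solvable, and proved that DCFSR is hard to approximate within a constant below 3/2. This leaves open whether circuits can be routed with nearly minimum energy. When links can be shared freely, polylogarithmic ratios are known for static traffic [17].

We show that no comparable guarantee exists for circuits, under standard hypotheses. The proof also applies to two classical problems. Call a set of flows routed on link-disjoint paths a *round*. **Max-EDP** (maximum edge-disjoint paths) asks for a largest round. **Min-Rounds**, also known as routing and wavelength assignment, asks for a partition of all flows into the fewest rounds.

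Let $m$ be the number of links, $n$ the number of flows, and $N=m+n$. Our contributions, all for undirected networks without a rate cap, are as follows.

*i)* Under Gap-ETH, none of DCFSR, Min-Rounds and Max-EDP has a polynomial-time $N^{o(1)}$-approximation, even on planar networks of maximum degree three. Under ETH, all three are hard within $N^{\Omega(1/(\log\log\log N)^2)}$. The closest earlier result is the factor $N^{\Omega(1/(\log\log N)^2)}$ of Chuzhoy, Kim and Nimavat [2]. It uses a weaker hypothesis and concerns maximization, where flows may be dropped.

*ii)* DCFSR has a polynomial approximation ratio that is independent of flow sizes and deadlines. If the idle power is zero and two flows may use a link at once, the ratio is polylogarithmic. The hardness in *i)* holds with zero idle power, so it comes from exclusivity.

*iii)* DCFS is NP-hard to approximate within $n^{(\alpha-1)(1-\varepsilon)}$ for every $\varepsilon>0$, and the ratio $n^{\alpha-1}$ is achievable. This corrects the claim in [1] that DCFS with circuits is polynomially solvable.

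Section II gives the model and Section III treats DCFS. Section IV proves the main hardness theorem. Section V presents the algorithm. Section VI discusses related work and Section VII concludes.

## II. The Model

### A. The Data Center

The network is an undirected graph with $m$ identical links. A link that is ever used draws idle power $\sigma\ge0$ throughout the time horizon. At rate $x$ it also draws *dynamic* power $\mu x^\alpha$. The constants $\sigma$, $\mu>0$ and $\alpha>1$ are fixed. We omit the maximum rate of [1], which the approximation algorithm there does not enforce either. We write $\log$ for $\log_2$.

### B. Applications

Flow $i$ has two distinct endpoints, a size $w_i>0$ and a span $S_i=[r_i,d_i]$. A schedule gives it one simple path $P_i$ and a piecewise constant rate $s_i(t)\ge0$, supported in $S_i$, with $\int s_i=w_i$. Preemption is allowed.

In a *circuit schedule*, each link carries at most one flow at any time, regardless of direction. DCFS and DCFSR ask for a circuit schedule of minimum energy. Data is not buffered along the route. The algorithm Random-Schedule of [1] does use buffers, and our lower bounds do not apply to that relaxation.

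Suppose flow $i$ transmits for total time $\tau_i$. By convexity, its dynamic energy is at least
$$\mu\,|P_i|\,w_i^\alpha\,\tau_i^{1-\alpha},\tag{1}$$
with equality at a constant rate.

**Lemma 1.** *Suppose all $n$ flows have size $w$ and span $[0,1]$.*

*(a) A partition into $K$ rounds, on paths of at most $L$ links, gives a circuit schedule of dynamic energy at most $\mu w^\alpha nLK^{\alpha-1}$.*

*(b) If all paths of a circuit schedule have at least $L$ links, and at most $\nu$ flows transmit at any time, its dynamic energy is at least $\mu w^\alpha nL(n/\nu)^{\alpha-1}$.*

*Proof.* For (a), run each round for time $1/K$. For (b), we have $\sum_i\tau_i\le\nu$. Apply (1) and the convexity of $\tau^{1-\alpha}$. ∎

## III. Deadline-Constrained Flow Scheduling

**Theorem 1.** *DCFS has an $n^{\alpha-1}$-approximation. For every $\varepsilon\in(0,1)$, it has no polynomial-time $n^{(\alpha-1)(1-\varepsilon)}$-approximation unless P = NP.*

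*Proof.* Cut time at all release times and deadlines. Give each flow a private $1/n$ share of every resulting interval in its span, and use a constant rate. Then $\tau_i=|S_i|/n$, and (1) gives the upper bound.

For the lower bound, take a graph on $n$ vertices with chromatic number $\chi$. Create a separate link for each of its edges. Flow $i$ traverses the links of the edges at vertex $i$, joined by private links and padded to exactly $2n$ links. All flows have span $[0,1]$ and a common size $w$ with $\mu w^\alpha\ge\sigma m$. A set of flows can transmit together exactly when it is independent in the graph.

Run the supposed algorithm on the instance built from an induced subgraph with $n'$ vertices. By Lemma 1, at some moment $\Omega(n'/(n^{1-\varepsilon}\chi))$ flows transmit together. Removing this independent set and repeating colors the graph with $O(n^{1-\varepsilon}\chi\log n)$ colors. But approximating the chromatic number within $n^{1-\varepsilon/2}$ is NP-hard [4]. ∎

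A triangle shows where the argument in [1] fails. Each link then serves at most two flows, so $\tau_1=\tau_2=\tau_3=1/2$ satisfies the link-by-link constraints of program $(P_1)$ there. Yet no two of the three flows can transmit together. Those constraints are necessary but not sufficient.

## IV. Deadline-Constrained Flow Scheduling and Routing

With free routes, flows can detour around the conflicts built in Section III. We need a different construction.

### A. Preliminaries

A 3-CNF formula is *$\Delta$-sparse* if each clause has three distinct variables and each variable occurs in at most $\Delta$ clauses. It is *$\delta$-far* if every assignment falsifies at least a $\delta$ fraction of its clauses.

**ETH** [7] states that 3SAT with $k$ clauses has no $2^{o(k)}$-time algorithm. **Gap-ETH** [8, 9] states that for some constants $\Delta,\delta,c>0$, no $O(2^{ck})$-time algorithm distinguishes satisfiable from $\delta$-far $\Delta$-sparse formulas with $k$ clauses. The bound on occurrences loses no generality [6]. For randomized algorithms, use the randomized forms of the hypotheses.

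We use four known results.

**Fact 1** (quasi-linear PCP [5, 6]). For some constants $\Delta,\delta>0$, a polynomial-time reduction maps 3-CNF formulas with $k$ clauses to $\Delta$-sparse formulas with $k\log^{O(1)}k$ clauses. Satisfiable formulas stay satisfiable, and the others become $\delta$-far.

**Fact 2** (parallel repetition [10]). Suppose a two-prover one-round game has value at most $1-\delta'$ and answer sets of size at most $A$. Its $\ell$-fold parallel repetition has value at most $2^{-c\ell}$, where $c>0$ depends only on $\delta'$ and $A$.

**Fact 3** (hypercontractivity [11, Ch. 10]). Give $\{0,1\}^M$ the $p$-biased product measure, with $p\le1/2$. Expand $f=\sum_S\hat f(S)\chi_S$ in the orthonormal product basis. If $1<r<2$ and $0\le\rho\le(r-1)p^{2/r-1}$, then
$$\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_r^2 .$$

**Fact 4** (planar separators [12]). Let $s\ge1$. From a planar graph with $A$ vertices and maximum degree three, one can delete $O(A/\sqrt s)$ edges so that every component has at most $s$ vertices.

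A *wall* is obtained from a rectangular grid by replacing each vertex with a link. The west and south edges attach to one end of that link, and the east and north edges attach to the other. A wall is planar and has maximum degree three. Vertex-disjoint paths in the grid give link-disjoint paths in the wall.

### B. Complexity and Hardness Results

**Theorem 2.** *The following hold for each of DCFSR, Min-Rounds and Max-EDP, even on walls. For DCFSR they hold even when all flows have the same size and span.*

*(a) Under Gap-ETH, there is $c>0$ such that, for every $a\ge2$, no algorithm with running time $O(N^a)$ has ratio $N^{c/\log^2a}$. In particular, no polynomial-time algorithm has ratio $N^{o(1)}$.*

*(b) Under ETH, there is $c>0$ such that no polynomial-time algorithm has ratio $N^{c/(\log\log\log N)^2}$.*

*(c) Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm has ratio $2^{(\log N)^{1-\varepsilon}}$ for any fixed $\varepsilon>0$.*

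Part (c) was known for Max-EDP [2]. All three parts follow from one reduction.

**Theorem 3.** *For all $\Delta,\delta>0$ there is $p_0>0$ with the following property. Take a $\Delta$-sparse formula with $M/3$ clauses, where $M$ is sufficiently large. Take an integer $\ell$ with $\log^3M\le\ell\le p_0M$, and put $p=\ell/M$. In deterministic time $2^{O(\ell\log(1/p))}$ one can construct a wall, $n\ge2^\ell$ flows, and numbers $K$, $L$ and*
$$\Gamma=2^{\Omega(\ell/\log(1/p))}$$
*such that:*

1. *the endpoints of every flow are at distance at least $L$;*
2. *if the formula is satisfiable, the flows can be partitioned into $K$ rounds, on paths of at most $9L$ links;*
3. *if the formula is $\delta$-far, every round has at most $n/(\Gamma K)$ flows.*

*Proof of Theorem 2 from Theorem 3.* The gap is $\Gamma$ for Min-Rounds and for Max-EDP. For DCFSR, give all flows span $[0,1]$ and a size $w$ with $\mu w^\alpha\ge\sigma m$. Idle energy is then at most dynamic energy, so Lemma 1 gives a gap of $\Gamma^{\alpha-1}/18$.

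We have $\ell\le\log N=O(\ell\log(1/p))$. Each of the three gaps is therefore at least $N^{\Omega(1/\log^2(1/p))}$.

For (a), take $\ell=\lfloor c'M/a^2\rfloor$ for a small constant $c'$. The reduction followed by the algorithm takes time $2^{O(ap\log(1/p)M)}$. This contradicts Gap-ETH once $c'$ is small enough, independently of $a$. Also, $\log(1/p)=O(\log a)$.

For (b), apply Fact 1 to a formula with $k$ clauses and take $\ell=\lceil k/\log k\rceil$. Then $\log(1/p)=O(\log\log k)=O(\log\log\log N)$, and the total time is $2^{o(k)}$.

For (c), apply Fact 1 and take $\ell=\lceil\log^bM\rceil$, where $b\ge3$ satisfies $(b-1)/(b+1)>1-\varepsilon$. Then $\log N=O(\log^{b+1}M)$ and $\log\Gamma=\Omega(\log^{b-1}M)$. ∎

The rest of this section proves Theorem 3. We encode the formula as a labeling problem and represent labels by blocks of terminals in a wall. A satisfying assignment yields many consistent labelings, which can be routed side by side. Conversely, planarity splits any round into small sets of blocks. A small set that carries many flows yields a good labeling.

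Implicit constants depend only on $\Delta$ and $\delta$, and $p_0\le1/2$ is sufficiently small.

### C. The Labeling Problem

**Cells and checks.** We introduce new variables, called *cells*.

- Each Boolean variable $x$ has two bit cells $y_x,z_x$. They represent $x=y_x\oplus z_x$.
- Each clause $C$ has two cells $a_C,b_C\in\{0,1\}^3$, and a cell $\phi_C$ whose value is a permutation of $\{0,1\}^3$.

Let $y_C$ and $z_C$ be the triples of bit cells of the variables of $C$. Let $o_C\in\{0,1\}^3$ be the unique assignment that falsifies $C$. The clause has three *checks*:
$$a_C=\phi_C(y_C),\qquad b_C=\phi_C(z_C\oplus o_C),\qquad a_C\ne b_C .$$
There are $M$ checks, each reading at most five cells. If all three checks of $C$ hold, then $y_C\oplus z_C\ne o_C$, so $y\oplus z$ satisfies $C$.

Given a satisfying assignment $x$, define a *random proof* as follows. Choose all cells $z_x$ and $\phi_C$ independently and uniformly. Set $y=x\oplus z$, and define $a_C,b_C$ by the first two checks. A random proof has three properties.

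- **(R1)** The cells of each check are uniform over the assignments that satisfy it. In the first two checks, $\phi_C$ and its argument are independent and uniform. In the third, $a_C$ and $b_C$ are the images of two distinct points under a uniform permutation.
- **(R2)** Each single cell is uniform over its domain.
- **(R3)** Checks from pairwise variable-disjoint clauses read mutually independent values.

**Tests and questions.** Give each check ten *slots*. Five are blank. The other five name its cells, with repetitions if needed, so that each cell is named at least once.

Consider the following experiment. Put each check into a set $u$ independently with probability $p$. Let each check in $u$ pick a uniform slot, and let $v$ be the set of cells named. Except in Lemmas 2 and 5 and the random labeling in Lemma 4, probabilities and norms refer to this experiment.

An outcome, consisting of $u$ and its slots, is a *test* if $u$ has exactly $\ell$ checks and they come from $\ell$ pairwise variable-disjoint clauses. Its *left question* is $u$ and its *right question* is $v$. We regard left and right questions as distinct objects. For a question $q$, let $\pi(q)$ be $\Pr[u=q]$ or $\Pr[v=q]$, according to its side.

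Every test has probability $1/H$, where $H=10^\ell p^{-\ell}(1-p)^{-(M-\ell)}$. Since $e^{\ell(1-p)}\le(1-p)^{-(M-\ell)}\le e^\ell$, we have
$$e^{-p\ell}(10e/p)^\ell\le H\le(10e/p)^\ell.\tag{2}$$

Let $J\le H$ be the number of tests. Choosing one check rules out at most $9\Delta$ checks. Using $\ell!\le e\ell(\ell/e)^\ell$, we obtain
$$J\ge\frac{10^\ell(M-9\Delta\ell)^\ell}{\ell!}\ge\frac{(1-9\Delta p)^\ell}{e\ell}\,H.\tag{3}$$

**Labels.** A label of a left question gives a satisfying assignment to each of its checks. A label of a right question gives a value to each of its cells. Let $\Sigma_q$ be the label set of $q$. A *labeling* picks one label for every question. It *passes* a test if the labels of the two questions agree on the cells of $v$.

**Lemma 2.** *There is a constant $c_1\in(0,1]$ such that, if the formula is $\delta$-far, every labeling passes at most $2^{-c_1\ell}H$ tests.*

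*Proof.* Consider this game. The first prover receives a uniform check and returns a satisfying assignment of it. The second receives the content of a uniform slot of that check and returns a value. They win if the slot is blank or their answers agree.

A strategy of the second prover assigns values to all cells, and so violates at least a $\delta/3$ fraction of the checks. On a violated check the provers lose with probability at least $1/10$. The game thus has value at most $1-\delta/30$. By Fact 2, its $\ell$-fold repetition has value at most $2^{-2c_1\ell}$ for some $c_1\in(0,1]$.

A labeling gives a strategy for the repeated game. Each prover discards the order of its input and any blanks. If the resulting set is a question, the prover answers according to its label. This strategy wins on all $\ell!$ orderings of each passed test. By (2), the number of passed tests is at most
$$2^{-2c_1\ell}\frac{(10M)^\ell}{\ell!}\le2^{-2c_1\ell}(10e/p)^\ell\le2^{-2c_1\ell}e^{p\ell}H\le2^{-c_1\ell}H.\qquad∎$$

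The blank slots give an expansion property. Put $\eta=1/(4\log(1/p))\le1/4$.

**Lemma 3.** *For all real functions $f$ and $\psi$, we have $\mathbb E[f(u)\psi(v)]\le\|f\|_{2-\eta}\,\|\psi\|_2$.*

*Proof.* Let $u'\subseteq u$ be the set of checks that picked a nonblank slot. Given $u'$, the sets $u$ and $v$ are independent. By Cauchy–Schwarz, the left side is at most $\|\mathbb E[f\mid u']\|_2\,\|\psi\|_2$.

The pairs of indicators $(u_i,u'_i)$ are independent across checks $i$. Each pair has squared correlation $(1-p)/(2-p)\le1/2$. Hence the functions $\mathbb E[\chi_S\mid u']$ are orthogonal, with squared norms at most $2^{-|S|}$. It follows that
$$\|\mathbb E[f\mid u']\|_2^2\le\sum_S2^{-|S|}\hat f(S)^2 .$$
Apply Fact 3 with $r=2-\eta$ and $\rho=1/2$. Its condition holds because
$$(r-1)p^{2/r-1}\ge(1-\eta)p^\eta\ge\tfrac34\cdot2^{-1/4}>\tfrac12.\qquad∎$$

### D. Blocks and Flows

Put $R=(8\cdot8!)^\ell$. A check has either $8\cdot8!$ or $56$ satisfying assignments. A cell has $2$, $8$ or $8!$ values. Thus every $|\Sigma_q|$ divides $R$.

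For each question $q$, create $R$ *blocks*, with $R/|\Sigma_q|$ blocks carrying each label. Each has *weight* $\pi(q)$, so the total weight of all blocks is at most $2R$. A block of $q$ has one *port* for every test that has $q$ as a question.

Consider a test with questions $u$ and $v$. For every block of $u$ and block of $v$ whose labels agree, create $|\Sigma_v|$ identical flows between their ports for this test. Each block of $u$ agrees with exactly $R/|\Sigma_v|$ blocks of $v$. Every test therefore has $R^2$ flows, and
$$n=R^2J .$$

Define
$$T=2^{c_1\ell/4},\qquad g=T^{\eta/4}.$$
Then $g^2\le T\le R$, and $\log g=\Omega(\ell/\log(1/p))$.

**Lemma 4.** *Suppose the formula is $\delta$-far. Let $X$ be a set of blocks of total weight at most $g^2$. Let $F$ be a set of flows between blocks of $X$, with at most three flows at any port. Then $|F|\le9gH$.*

*Proof.* Let $k_q$ be the number of blocks of $q$ in $X$. Put $k_q=0$ when $q$ is not a question. The weight bound says that $\mathbb E k_u+\mathbb E k_v\le g^2$. A test contributes at most $3\min(k_u,k_v)$ flows to $F$. We divide the tests into three classes.

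*Case 1: $k_u>T$.* Let $f(u)=\sqrt{k_u}\,\mathbf 1[k_u>T]$ and $\psi(v)=\sqrt{k_v}$. Then
$$\mathbb E f^{2-\eta}\le T^{-\eta/2}\,\mathbb E k_u\le1,\qquad\|\psi\|_2\le g .$$
We have $\min(k_u,k_v)\le\sqrt{k_uk_v}$, and every test has probability $1/H$. By Lemma 3, these tests contribute at most $3H\,\mathbb E[f\psi]\le3gH$ flows.

*Case 2: $k_u\le T$ and $k_v>T^2$.* By Markov's inequality there are at most $Hg^2/T^2$ such tests. They contribute at most $3Hg^2/T\le3H$ flows.

*Case 3: $k_u\le T$ and $k_v\le T^2$.* Give each question the label of a uniformly random one of its blocks in $X$, independently. If it has none, label it arbitrarily. A test in this class that contributes a flow is passed with probability at least $T^{-3}$.

By Lemma 2, every labeling passes at most $T^{-4}H$ tests. Hence at most $H/T$ tests in this class contribute, for a total of at most $3H$ flows. ∎

### E. The Network

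Let $B$ be the number of blocks and put $h=2\lceil H\rceil$. Take a grid with $2Rh$ rows. Its columns form $3B$ consecutive *zones* of $2Rh$ columns each. The network is the wall of this grid.

Assign the blocks of left questions to distinct zones among the first $B$. Assign the blocks of right questions to distinct zones among the last $B$. Number the tests $1,\dots,J$. The port of a block for test $t$ is the grid vertex in row $Rh+t$ and in the first column of the block's zone. In the wall, it is the west end of the corresponding link.

Every flow must cross the $B$ middle zones. Item 1 of Theorem 3 therefore holds with $L=2BRh$.

Since $B\le2RJ$, the instance has size polynomial in $R$ and $H$. The tests can be listed by enumerating the $\binom M\ell\le(e/p)^\ell$ sets of $\ell$ checks, together with their slots. By (2), the construction takes time $2^{O(\ell\log(1/p))}$.

**Lemma 5.** *If the formula is satisfiable, the flows can be partitioned into $K=\lceil10R\log(2n)\rceil$ rounds, on paths of at most $9L$ links.*

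*Proof.* We construct one random round. Draw $R$ independent random proofs. For each question, each proof chooses a uniform block among those carrying the label that the proof induces. By (R1)–(R3), the chosen block is uniform among the $R$ blocks of that question. A proof *owns* a block if it is the only proof to choose it.

For each test, each proof nominates a uniform flow among the identical flows of that test between its two chosen blocks. By (R1) and (R3), the nominee is uniform among the $R^2$ flows of the test. It is *selected* if the proof owns both blocks. A fixed flow is thus selected with probability at least
$$R\cdot R^{-2}\,(1-2/R)^{R-1}\ge\frac1{10R}.$$

To route the selected flows, we draw $Rh$ vertex-disjoint *wires* across the grid from left to right. Suppose the block of a zone is owned by proof $j\in\{1,\dots,R\}$. In the first $Rh$ columns of that zone, wire $i$ runs along row $i+(R-j+1)h$. In zones without an owned block, use $j=1$.

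In the last $Rh$ columns of a zone, the wires move to their rows for the next zone. All shift by the same amount. Each makes its vertical move in a separate column, starting with the wire that is foremost in the direction of the shift. This keeps the wires disjoint.

A wire visits at most $3Rh$ grid vertices per zone. It therefore has at most $18BRh=9L$ links in the wall.

Wire $(j-1)h+t$ runs along row $Rh+t$ at every block owned by proof $j$. So it contains both ports of the flow selected by proof $j$ for test $t$, if there is one. Distinct selected flows use distinct wires, and they form a round.

After $K$ independent rounds, the expected number of flows never selected is at most $ne^{-K/(10R)}<1$. Some choice of $K$ rounds thus covers every flow. Keep each flow only in the first round that contains it. ∎

**Lemma 6.** *If the formula is $\delta$-far, every round has $O(RH/g)$ flows.*

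*Proof.* For a question $q$, put $\lambda_q=\lceil H\pi(q)\rceil$. The number of tests with question $q$ lies between $1$ and $H\pi(q)$. Hence a block of $q$ has at most $\lambda_q$ ports, and
$$\lambda_q\le h/2,\qquad\sum_q\lambda_q\le2H\sum_q\pi(q)\le4H .$$

Give each block of $q$ a *rectangle*. It is the part of the wall in rows $Rh+1,\dots,Rh+h$ and in the first $\lambda_q$ columns of the block's zone. The rectangles are disjoint. Each has $2h\lambda_q$ vertices and contains the ports of its block in distinct rows.

Fix a round, and take the union of its paths and all the rectangles. A vertex outside the rectangles is not an endpoint of a path. It has degree at most three, so at most one path passes through it. Every such vertex of the union thus has degree two, and we suppress it.

The resulting graph is planar and has maximum degree three. Each of its edges belongs to at most one path. It has at most $8RhH$ vertices, however long the paths are.

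Apply Fact 4 with $s=g^2hH/2$. Since $h\le4H$, this deletes $D=O(RH/g)$ edges.

Call a block of $q$ *ruined* if at least $\lambda_q$ edges of its rectangle were deleted. Each edge of a rectangle lies in at most one row and at most one column. The rectangle of a block that is not ruined therefore has an intact column and at least $h/2$ intact rows. These all lie in one component, which we call the block's *home*. The home contains at least $h\lambda_q\ge hH\pi(q)$ vertices of the rectangle. Consequently, blocks with a common home have total weight at most
$$s/(hH)=g^2/2 .$$

Call a port *lost* if its block is ruined or its row of the rectangle is not intact. In every rectangle, the number of lost ports is at most the number of deleted edges. At most three paths of the round end at any port.

Discard the flows that have a lost port or a deleted edge on their path. This discards at most $4D$ flows. Each remaining flow joins two blocks with the same home.

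Group the blocks that are not ruined by home. Merge two groups as long as both have weight at most $g^2/2$. At the end, all groups have weight at most $g^2$, and all but one have weight above $g^2/2$. There are at most $4R/g^2+1\le5R/g^2$ groups.

By Lemma 4, each group contains at most $9gH$ of the remaining flows. The round thus has at most $4D+45RH/g=O(RH/g)$ flows. ∎

*Proof of Theorem 3.* Only item 3 remains. Let $\nu=O(RH/g)$ be the bound of Lemma 6. By (3),
$$\frac{n}{K\nu}=\Omega\!\left(\frac{g}{\log n}\cdot\frac JH\right)\ge2^{\,\Omega(\ell/\log(1/p))-O(p\ell)-O(\log M)} .$$
The term $O(p\ell)$ is absorbed when $p_0$ is small, because $p\log(1/p)\to0$. The term $O(\log M)$ is absorbed because $\ell/\log(1/p)\ge\log^2M$. We may therefore choose $\Gamma=2^{\Omega(\ell/\log(1/p))}$ with $\nu\le n/(\Gamma K)$. ∎

The wires of Lemma 5 are vertex-disjoint in the grid. Any vertex-disjoint routing in the grid gives a round in the wall, to which Lemma 6 applies. This proves the following.

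**Corollary 1.** *The three bounds of Theorem 2 also hold for maximum vertex-disjoint paths in rectangular grids.*

## V. An Approximation Algorithm for DCFSR

In a *two-lane schedule*, each link carries at most two flows at a time, and their rates add. Let $\Phi^*$ be the infimum of the dynamic energy over two-lane schedules. It is also a lower bound for circuit schedules.

We use the following result of Chuzhoy and Li [3].

**Fact 5.** Suppose $k$ pairs in an undirected graph can be routed with at most $\kappa$ paths per link. A randomized polynomial-time algorithm then routes $\Omega(k/(\kappa\log^{O(1)}(2k)))$ of the pairs with at most two paths per link, with high probability.

### A. The Algorithm

For each flow, choose a dyadic interval $I_i=[a2^j,(a+1)2^j]\subseteq S_i$ with $|I_i|>|S_i|/4$. Let $\Theta=\{1,\frac12,\dots,2^{-\lceil\log n\rceil}\}$. For $\theta\in\Theta$, put $c_i(\theta)=\mu w_i^\alpha(\theta|I_i|)^{1-\alpha}$.

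Consider the following linear program in variables $y_{i,\theta,P}\ge0$, where $P$ ranges over the possible paths of flow $i$:
$$\begin{aligned}
\min\ &\sum_{i,\theta,P}|P|\,c_i(\theta)\,y_{i,\theta,P}\\
\text{s.t. }&\sum_{\theta,P}y_{i,\theta,P}=1&&\text{for every flow }i,\\
&\sum_{i:I_i=I}\ \sum_{\theta}\sum_{P\ni e}\theta\,y_{i,\theta,P}\le8&&\text{for every link }e\text{ and chosen interval }I .
\end{aligned}$$
It is solved in polynomial time through its edge-flow form, with costs rounded within a factor of two.

**Algorithm Batch-Schedule**

1. Each flow independently draws $(\theta_i,Q_i)$ according to $y$, and then a uniform index in $\{1,\dots,1/\theta_i\}$. Write $c_i=c_i(\theta_i)$.
2. Form $O(\log N)$ cost classes. One contains the flows with $c_i\le\max_jc_j/(nm)$. Within each other class, the costs differ by a factor of at most two. A *batch* consists of the flows with the same interval, value of $\theta$, index and cost class.
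3. Split each batch into *phases*.
   - For a circuit schedule, keep $P_i=Q_i$. Give each path with more than $\sqrt m$ links its own phase, and color the other paths greedily.
   - For a two-lane schedule, apply Fact 5 repeatedly inside the union of the batch's paths $Q_i$. Each application gives one phase and its paths $P_i$.
4. Put $\beta=\lceil\log(2n)\rceil$. The *type* of a pair $(I_i,\theta_i)$ is $(\theta_i,\ \log|I_i|\bmod\beta)$, so there are $Z=O(\log^2N)$ types. Cut time at the endpoints of all $I_i$. Divide each resulting interval into $Z$ equal parts, one per type. Give each part to the pair of its type with the shortest interval containing it, if there is one.
5. Divide the time of each pair $(I,\theta)$ equally among the phases of its batches. Each flow transmits at a constant rate during its phase.

### B. Performance Analysis

**Theorem 4.** *In expected polynomial time, one can compute:*

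*(a) a circuit schedule with dynamic energy $O\big((\sqrt m\log^4N)^{\alpha-1}\big)\,\Phi^*$;*

*(b) a two-lane schedule with dynamic energy $(\log N)^{O(\alpha)}\,\Phi^*$.*

*Both meet every deadline. For $\sigma=0$ these factors are approximation ratios. For $\sigma>0$, each ratio increases by at most $m$.*

*Proof. The relaxation.* Take any two-lane schedule. The sum of the bounds (1) is still a lower bound on its dynamic energy, since $x^\alpha$ is superadditive.

Round $\tau_i/(4|I_i|)<1$ up to an element $\theta_i\in\Theta$. Then $\theta_i\le\tau_i/(2|I_i|)+1/n$. The flows with $I_i=I$ have their spans inside an interval of length $7|I|$. Those using a given link therefore satisfy $\sum\tau_i\le14|I|$, and so $\sum\theta_i\le8$. The linear program thus has value at most $4^{\alpha-1}\Phi^*$.

*The rounding.* Fix an interval, a value of $\theta$, an index and a link. The expected number of matching paths $Q_i$ through that link is at most $8$. By the Chernoff and Markov inequalities, with constant probability every batch has at most $\kappa=O(\log N)$ paths per link, and
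$$W:=\sum_i|Q_i|\,c_i$$
is at most a constant times the value of the program. We repeat Step 1 until both hold, so $W=O(\Phi^*)$.

*The phases.* Let $\Lambda$ bound the number of phases in a batch. In case (a), a batch has at most $\kappa\sqrt m$ long paths. Each short path shares a link with at most $\kappa\sqrt m$ others. Hence $\Lambda=O(\sqrt m\log N)$, and $\sum_i|P_i|c_i=W$.

In case (b), Fact 5 gives $\Lambda=\log^{O(1)}N$. A batch uses each link of its union at most $2\Lambda$ times, so its total path length grows by a factor of at most $2\Lambda$. The cheapest cost class contributes at most $\max_jc_j\le W$ to $\sum_i|P_i|c_i$. Thus $\sum_i|P_i|c_i\le(4\Lambda+1)W$.

*The timing.* Dyadic intervals are nested or have disjoint interiors. A shorter interval of the same type as $(I,\theta)$ has length at most $|I|/(2n)$. Such intervals cover at most half of $I$. The pair $(I,\theta)$ therefore receives time at least $|I|/(2Z)$, all inside $I$.

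This pair has $O(\Lambda\log N/\theta)$ phases. So flow $i$ transmits within its span for time $\Omega(\theta_i|I_i|/(\Lambda\log^3N))$. Different phases never overlap in time. Sharing a link between two flows costs a factor of at most $2^{\alpha-1}$. The dynamic energy is consequently
$$O\big((\Lambda\log^3N)^{\alpha-1}\big)\sum_i|P_i|\,c_i ,$$
which proves (a) and (b).

Finally, every schedule activates between one and $m$ links. The idle energy is therefore within a factor $m$ of that of an optimal schedule. ∎

## VI. Related Work

### A. Energy-Efficient Data Center Networks

Speed scaling with deadlines on one processor was introduced by Yao, Demers and Shenker [15]. Wang et al. [1] extended it to the network problems studied here.

For static traffic on freely shared links with startup costs, Andrews et al. [16] proved polylogarithmic hardness. Antoniadis et al. [17] gave an $O(\log^\alpha k)$-approximation for $k$ pairs. Bampis et al. [18] applied randomized rounding to energy-efficient scheduling and routing. Ahani, Wiatr and Yuan [19] proved NP-hardness for deadline-constrained flows with discrete capacity allocation, even on fixed paths.

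### B. Network Scheduling and Routing

Max-EDP has an $O(\sqrt{|V|})$-approximation [20]. Andrews et al. [21] proved polylogarithmic hardness in undirected graphs. Chuzhoy, Kim and Nimavat [2] obtained the factor $2^{(\log N)^{1-\varepsilon}}$ on walls, unless NP has quasi-polynomial-time algorithms. They obtained $N^{\Omega(1/(\log\log N)^2)}$ assuming that NP requires time $2^{k^\gamma}$ on inputs of length $k$, for some $\gamma>0$. We know of no earlier super-polylogarithmic hardness for Min-Rounds with free routes in undirected graphs.

Our reduction takes its outline from [2]. That work represents labels by blocks of terminals in a grid, routes many global labelings side by side, and uses planarity to partition a routing. It starts from an ordered parallel repetition of a coloring game, and it calls the routing algorithm adaptively.

Unordered questions with linearly many coordinates come from Dinur's Gap-ETH reduction to label cover [8]. Related constructions appear in [9] and in Manurangsi's hardness proof for densest subgraph [22]. Randomizing proofs to pass from a packing problem to a covering problem is due to Feige and Kilian [13]. Our masks are in the style of Kilian [14], and dummy questions appear in [23].

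Two steps are specific to our reduction. First, the masks are local to clauses, so uniform labels survive when the order of the coordinates is forgotten. Second, Lemmas 3 and 4 replace the adaptive calls of [2] with an expansion argument. Its loss depends on $\log(M/\ell)$, which stays constant in the Gap-ETH regime.

Section V uses randomized rounding [24], the standard split into long and short paths for path coloring [25], and the theorem of Chuzhoy and Li [3].

## VII. Conclusions

Under Gap-ETH, energy-efficient routing over exclusive undirected links admits a polynomial approximation ratio and no subpolynomial one. The same lower bound holds for edge-disjoint paths and for routing in the fewest rounds. With zero idle power, a second lane on each link lowers the ratio for energy to polylogarithmic.

The exponent in Theorem 2(a) depends on the running time of the algorithm. We have not found one exponent that works for all polynomial-time algorithms. Our hard networks are walls, so better guarantees remain possible on specific topologies such as fat-trees.
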